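# The Price of Subspace-Momentum: Tight Bounds on Noise Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-Momentum (SM) saves memory by running momentum in a subspace $U$ and plain SGD in its complement. We show that this combination can be worse than both of its ingredients by an unbounded factor, and we determine the factor. On $L$-smooth objectives with step size $\eta\le 1/(3L)$, SGD and full momentum bring the average squared gradient norm down to $O(\eta L\sigma^2)$ for every momentum parameter $\beta$. For SM, the worst case is

$$\Theta\Big(\eta L\sigma^2+\frac{\eta^2L^2\sigma_\perp^2}{1-\beta}\Big),$$

where $\sigma_\perp$ measures the noise outside $U$. The lower bound uses an explicit strongly convex function of five variables, with constant condition number, a rank-one subspace and i.i.d. Gaussian noise. Tuning $\eta$ does not remove the gap: at condition number $\kappa$, SM can need $\tilde\Theta(\kappa^{3/2})$ iterations where both ingredients need $\tilde O(\kappa)$. We also find the tight amplification on quadratics, which is smaller and depends on the rank.

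## 1 Introduction

A momentum buffer is as large as the model it trains. Low-rank optimizers such as GaLore (Zhao et al., 2024) shrink it by projecting the gradient. Subspace-Momentum (Nguyen & Nguyen, 2025) also takes an SGD step along the discarded component, which gives convergence under standard assumptions. Since SM interpolates between SGD and SGD with full momentum (SGDM), one might expect it to be no worse than the worse of the two.

Existing guarantees do not settle this. The noise term of Nguyen & Nguyen carries a factor $1/(1-\beta)$. Zmushko et al. (2025) obtain the same factor for a fixed proper coordinate subspace, but not for SGD or SGDM, and describe the loss as expected. These results, and the recent analysis of Yang et al. (2026), all require

$$Q:=\frac{\eta L}{1-\beta}\le 1 .$$

SGD and SGDM tolerate $\eta L$ of order one for every $\beta$, so $Q$ can be much larger. None of these works gives a lower bound for SM.

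**Our contributions.** We determine how far the guarantee for SM can be improved (Table 1).

- **A subspace-dependent upper bound.** For all $\beta$ and $\eta L\le1/3$, noise outside $U$ is amplified by $O(1+Q)$ and noise inside $U$ by $O(1)$, with high probability (Theorem 3.1).
- **A matching lower bound.** Our main result attains the factor $Q$ (Theorem 4.1). On one fixed problem with a fixed step size, the long-run error of SM tends to infinity as $\beta\to1$, while those of SGD and SGDM stay bounded.
- **A separation after tuning.** We find the iteration complexity of SM on strongly convex problems with the best constant step size. It has a term that SGD and SGDM do not have (Theorem 4.3).
- **The quadratic case.** For quadratics and rank $k$, the worst amplification is $\Theta(1+\min\{k,\sqrt Q\})$ (Theorem 4.4).

*Table 1. Worst-case noise floor in units of $\eta L\sigma^2$.*

| Method | Objectives | Step sizes | Noise floor |
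|---|---|---|---|
| SM (Nguyen & Nguyen, 2025) | smooth | $Q\le 1/(3-\beta)$ | $O(1/(1-\beta))$ |
| SGD, SGDM | smooth | $\eta L\le 1/3$ | $\Theta(1)$ |
| SM (this work) | quadratic | $\eta L\le 1/3$ | $\Theta(1+\min\{k,\sqrt Q\})$ |
| SM (this work) | smooth | $\eta L\le 1/3$ | $\Theta(1+Q)$ |

## 2 Preliminaries

### 2.1 Subspace-Momentum

Fix a subspace $U\subseteq\mathbb R^d$ of dimension $k$ with orthogonal projector $\Pi$. Write $g^U=\Pi g$ and $g^\perp=g-g^U$. Starting from $m_0=0$, SM takes a stochastic gradient $g_t$ at $x_t$ and sets

$$m_t=\beta m_{t-1}+(1-\beta)g_t^U,\qquad x_{t+1}=x_t-\eta\,(m_t+g_t^\perp).\tag{1}$$

This is Algorithm 3 of Nguyen & Nguyen (2025) with $\Pi=P^*P$. It is SGD for $U=\{0\}$ and SGDM for $U=\mathbb R^d$.

### 2.2 Assumptions and Notations

The objective $f$ has an $L$-Lipschitz gradient and infimum $f_*$, and $f(x_1)-f_*\le\Delta$.

**Notations.** We write $\nabla_t=\nabla f(x_t)$, $\xi_t=g_t-\nabla_t$, and

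$$\alpha=1-\beta,\qquad h=\eta L,\qquad Q=h/\alpha .$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Sub-gaussian noise assumption.** Conditionally on the past, $\xi_t$ has mean zero and

$$\mathbb E\exp(\|\xi_t^U\|^2/\sigma_U^2)\le e,\qquad \mathbb E\exp(\|\xi_t^\perp\|^2/\sigma_\perp^2)\le e .$$

A zero parameter means that the component vanishes. Put $\sigma^2=\sigma_U^2+\sigma_\perp^2$. By convexity, $\mathbb E\exp(\|\xi_t\|^2/\sigma^2)\le e$, which is the assumption of Nguyen & Nguyen. Conversely, their assumption bounds both components. Our upper bounds in expectation use only the corresponding second moments.

A *problem* is an objective, a starting point and a gradient oracle satisfying these conditions. Its *noise floor* is

$$\mathcal N=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2 .$$

## 3 Subspace-Dependent Upper Bounds

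### 3.1 High-Probability Convergence

**Theorem 3.1.** *Let $\beta\in[0,1)$ and $0<h\le1/3$. For every subspace and every problem,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2\le \mathcal B_T:=(1+2Q)\Big(\frac{4\Delta}{\eta T}+2h\sigma_\perp^2\Big)+6h\sigma_U^2 .$$

*Moreover, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le 2\mathcal B_T+\frac{520(1+2Q)\sigma^2\log(4/\delta)}{T}.$$

The proof is in Appendix A. For SGDM we have $\sigma_\perp=0$, and for SGD we may take $\beta=0$. Both therefore satisfy $\mathcal N\le6h\sigma^2$.

With $\eta=\min\{\alpha/(3L),\sqrt{\Delta/(L\sigma^2T)}\}$, the high-probability bound becomes

$$O\Big(\sigma\sqrt{\frac{L\Delta}{T}}+\frac{L\Delta}{(1-\beta)T}+\frac{\sigma^2\log(4/\delta)}{T}\Big).$$

This removes a factor $(1-\beta)^{-1/2}$ from the leading term in Theorem 4.1 of Nguyen & Nguyen. In the non-convex rate, a small step size thus hides the amplification. Section 4.2 shows that this fails under strong convexity. There we measure the error by

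$$\mathcal R_T=\frac1T\sum_{t=T+1}^{2T}\mathbb E[f(x_t)-f_*].$$

**Theorem 3.2.** *Let $f$ be $\mu$-strongly convex, $\beta\in[1/2,1)$ and $0<h\le1/3$. Put $\tau=\min\{\eta\mu,\alpha\}/72$. For $T\ge1/\tau$,*

$$\mathcal R_T\le2\Delta e^{-\tau T}+60\,\eta\,(\sigma^2+Q\sigma_\perp^2).$$

### 3.2 Subspace Selection

Nguyen & Nguyen ask how the guarantee depends on the subspace. For a fixed noise covariance $\Sigma$, our bounds in expectation hold with $\sigma_\perp^2=\operatorname{tr}((I-\Pi)\Sigma)$. The amplified term is smallest when $U$ is a top eigenspace of $\Sigma$. A uniformly random subspace leaves, on average, a fraction $1-k/d$ of the variance exposed to amplification.

## 4 Noise Amplification

### 4.1 High-Probability Lower Bound

**Theorem 4.1.** *There are absolute constants $\kappa_0,Q_0,C,c>0$ with the following property. Let $L,\Delta,\sigma_\perp>0$, $0<h\le2$ and $1\le\dim U\le d-4$. There is a problem such that*

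- *$f$ is infinitely differentiable and $(L/\kappa_0)I\preceq\nabla^2f\preceq LI$;*
- *the noise is i.i.d. Gaussian along a single direction of $U^\perp$.*

*On this problem, for every $\beta$ with $Q\ge Q_0$ and every*

$$T\ge\frac C{\alpha}\log\Big(2+\frac{Q\eta\sigma_\perp^2}{\Delta}\Big),$$

*with probability at least $1-e^{-chT}$,*

$$\frac1T\sum_{t=1}^T\big(f(x_t)-f_*\big)\ge c\,Q\eta\sigma_\perp^2,\qquad \frac1T\sum_{t=1}^T\|\nabla_t\|^2\ge c\,Qh\sigma_\perp^2 .$$

The problem depends on neither $\beta$ nor $T$, and it can start arbitrarily close to the minimizer. At $\eta=1/(3L)$, the noise floor is $\Omega(\sigma^2/(1-\beta))$. The true gradients become much larger than the noise that produces them.

**Intuition.** Up to scaling of the coordinates and a cutoff, the objective is

$$\tfrac12\big(u^2+v_1^2+v_2^2+w_1^2+2w_2^2\big)+\gamma\,(v_1\cos u+v_2\sin u)\sin(2w_2-w_1).$$

Only $u$ has momentum, and the same noise drives $w_1$ and $w_2$. The vector $v$ records recent values of $u$, weighted by the signal $\sin(2w_2-w_1)$. It pushes back on $u$ with a force roughly proportional to the velocity of $u$.

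For a positively correlated signal, this force would be friction. Our signal is negatively correlated at the lags that matter most, so the force amplifies the motion instead. The oscillation of $u$ grows until its speed is of constant order. Its frequency is of order $Q^{-1/2}$, so its amplitude is then of order $\sqrt Q$. Appendix B gives the proof.

As a consequence, every term of $\mathcal B_T$ is necessary.

**Corollary 4.2.** *Let $0<h\le1/3$ and $1\le\dim U\le d-4$. The supremum of $\mathcal N$ over all problems is $\Theta(h\sigma^2+Qh\sigma_\perp^2)$. With exact gradients, the supremum of $\sum_{t\ge1}\|\nabla_t\|^2$ is $\Theta((1+Q)\Delta/\eta)$.*

### 4.2 Tuning the Step Size

Fix $\beta$ and $U$, and consider all $\mu$-strongly convex problems with parameters $L,\Delta,\sigma_U,\sigma_\perp$. Let $T_*(\varepsilon)$ be the least $T_0$ for which some constant step size $\eta>0$ guarantees $\mathcal R_T\le\varepsilon$ on this class for all $T\ge T_0$.

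**Theorem 4.3.** *Let $\beta\in[1/2,1)$, $1\le\dim U\le d-4$, $\kappa=L/\mu\ge\kappa_0$ and $\varepsilon\le\Delta/C$, with $C$ sufficiently large. Then*

$$T_*(\varepsilon)=\Theta\left(\Big(\kappa+\frac1{1-\beta}+\frac{\sigma^2}{\mu\varepsilon}+\frac{\sigma_\perp}{\mu}\sqrt{\frac{L}{(1-\beta)\varepsilon}}\Big)\log\frac\Delta\varepsilon\right).$$

*On the same class, SGDM satisfies the upper bound without the fourth term. SGD satisfies it without the second and fourth terms.*

For example, take $1-\beta=1/\kappa$, $\sigma=\sigma_\perp$ and $\varepsilon=\sigma^2/L$. Then SM needs $\tilde\Theta(\kappa^{3/2})$ iterations, while SGD and SGDM need $\tilde O(\kappa)$. Corollary 4.2 and Theorem 4.3 are proved in Appendix C.

### 4.3 Quadratic Objectives and the Rank

**Theorem 4.4.** *Let $0<h\le1/3$ and $1\le k\le d-1$. Over strongly convex quadratic problems with additive i.i.d. noise, the supremum of $\mathcal N$ is*

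$$\Theta\big(h\sigma^2+\min\{k,\sqrt Q\}\,h\sigma_\perp^2\big).$$

The proof is in Appendix D. SM can thus be much worse than SGD and SGDM even on quadratics. However, quadratic models understate the loss, and at rank one they show only a constant factor.

## 5 Related Works

Nguyen & Nguyen (2025) and Zmushko et al. (2025, Theorem 5.2) analyze (1) with noise term $O(\eta L\sigma^2/(1-\beta))$. Our results show that the extra factor is unnecessary at their step sizes. It grows as $1+Q$ beyond them and reaches its full size when $\eta L$ is of order one.

For full momentum, Liu et al. (2020) and Defazio (2020) prove guarantees comparable to those of SGD. Gitman et al. (2019) study the stationary distribution, and Wang et al. (2024) show that SGD and SGDM track each other at small learning rates. Banman et al. (2022) show that covariate shift can destabilize SGDM through parametric resonance. Our examples have i.i.d. additive noise, and SGDM behaves well on them.

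**Comparison with the subspace virtual iterate.** Yang et al. (2026) analyze (1), with a weighted residual and subspace switching, through the sequence $x_t-(\eta\beta/\alpha)m_{t-1}$. This device is standard for full momentum (Ghadimi et al., 2015). It suffices for the bound in expectation when $Q=O(1)$, and we do not claim that case as new. To reach large $Q$, we shorten the extrapolation and compensate with a kinetic energy term. Our concentration step follows Liu et al. (2023).

The lower bounds borrow ideas from physics. Unequal noise levels can power a microscopic engine (Filliger & Reimann, 2007), and a delayed force can produce negative damping (Aspelmeyer et al., 2014). Our quadratic example adapts the oscillator bath of Caldeira & Leggett (1983), and identity (13) is a discrete fluctuation-dissipation relation (Kubo, 1966).

## 6 Conclusion and Future Works

In the worst case, restricting momentum to a subspace amplifies the noise outside it by $\Theta(1+\eta L/(1-\beta))$. The amplification occurs on strongly convex problems with Gaussian noise, where it also raises the tuned iteration complexity.

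**Future works.** Our results concern a fixed subspace, constant parameters and the errors of the iterates themselves. They do not cover iterate averaging, momentum resets or adaptive step sizes, any of which may suppress the oscillation. The constants $\kappa_0$ and $Q_0$ are large and unoptimized, so the size of the effect at practical values of $\beta$ remains open.

---

## A Upper Bound Proofs

Auxiliary notation is local to each appendix.

### A.1 Setup and a descent lemma

Let

$$\theta=\frac{2Q}{1+2Q},\qquad\rho=\beta\theta,\qquad\nu=1-\rho,\qquad s=\frac{\rho}{2L}.$$

Direct computation gives

$$s\alpha=\eta(\beta-\rho),\qquad \theta\alpha=2h(1-\theta)\le2h\nu,\qquad(1+2Q)\nu=1+2h .$$

Define $y_t=x_t-sm_{t-1}$ and

$$\Phi_t=f(y_t)-f_*+\frac{\eta\theta}{2\alpha}\|m_{t-1}\|^2,\qquad D_t=\|\nabla_t^\perp\|^2+\nu\|\nabla_t^U\|^2+\rho\|m_{t-1}\|^2 .$$

**Lemma A.1.** *If $h\le1/3$, there are vectors $A_t,B_t$, determined before $\xi_t$ is drawn and of norm at most $2\sqrt{D_t}$, such that*

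$$\frac{\Phi_{t+1}-\Phi_t}{\eta}\le-\frac{D_t}4+\langle A_t,\xi_t^\perp\rangle+\langle B_t,\xi_t^U\rangle+\frac h2\|\xi_t^\perp\|^2+\frac{3h\nu}2\|\xi_t^U\|^2 .$$

*Proof.* Write $a=\nabla_t^U$, $b=\nabla_t^\perp$, $n=m_{t-1}$ and $e=\nabla f(y_t)-\nabla_t$. Then $\|e\|\le\rho\|n\|/2$. From (1) and $s\alpha=\eta(\beta-\rho)$,

$$y_{t+1}=y_t-\eta(p+\zeta),\qquad p=b+\nu a+\rho n,\qquad\zeta=\xi_t^\perp+\nu\xi_t^U .$$

Apply smoothness and expand $\|m_t\|^2$. Using $\theta(1+\beta)/2\ge\rho$ and $\theta\alpha/2\le h\nu$, we get

$$\frac{\Phi_{t+1}-\Phi_t}{\eta}\le-\langle a+b+e,p+\zeta\rangle+\frac h2\|p+\zeta\|^2-\rho\|n\|^2+\rho\langle n,a+\xi_t^U\rangle+h\nu\|a+\xi_t^U\|^2 .$$

Orthogonality and convexity give $\|p\|^2\le D_t$. The terms in $\langle a,n\rangle$ cancel, so the noise-free part is

$$-D_t-\langle e,p\rangle+\frac h2\|p\|^2+h\nu\|a\|^2\le-D_t+\frac{\rho\|n\|^2+D_t}4+\frac{D_t}6+\frac{\nu\|a\|^2}3\le-\frac{D_t}4 .$$

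The terms linear in the noise have coefficients

$$A_t=-(1-h)b-e,\qquad B_t=-\nu(1-2h-h\nu)a-\nu e+(1+h\nu)\rho n .$$

Here $\|A_t\|\le2\sqrt{D_t}$ and $\|B_t\|\le2(\nu\|a\|+\rho\|n\|)\le2\sqrt{D_t}$. The quadratic terms are $\frac h2\|\xi_t^\perp\|^2+(\frac h2\nu^2+h\nu)\|\xi_t^U\|^2$. ∎

### A.2 Proof of Theorem 3.1

We have $\Phi_1\le\Delta$ and $\Phi_t\ge0$. Summing Lemma A.1 gives

$$\frac14\sum_{t=1}^T\mathbb ED_t\le\frac\Delta\eta+\frac{hT}2\big(\sigma_\perp^2+3\nu\sigma_U^2\big).\tag{2}$$

The first claim follows from $D_t\ge\nu\|\nabla_t\|^2$ and $1/\nu\le1+2Q$.

For the second claim, suppose $\mathbb EX=0$ and $\mathbb E\exp(\|X\|^2/\varsigma^2)\le e$. Then

$$\mathbb E\exp\langle B,X\rangle\le\exp(\varsigma^2\|B\|^2).$$

For $\varsigma\|B\|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. Otherwise it follows from $2\langle B,X\rangle\le\varsigma^2\|B\|^2+\|X\|^2/\varsigma^2$.

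Let $\ell=\log(4/\delta)$. We apply this estimate with $B=A_t/(64\sigma_\perp^2)$, and also use the noise assumption directly. By iterated conditioning and Markov's inequality, each of

$$\sum_t\langle A_t,\xi_t^\perp\rangle\le\frac1{16}\sum_tD_t+64\sigma_\perp^2\ell,\qquad\sum_t\|\xi_t^\perp\|^2\le\sigma_\perp^2(T+\ell)$$

fails with probability at most $\delta/4$. The same holds for $B_t$, $\xi_t^U$ and $\sigma_U$. When all four inequalities hold, Lemma A.1 bounds $\frac18\sum_tD_t$ by the right side of (2) plus $65\sigma^2\ell$. The claim follows as before. ∎

### A.3 Proof of Theorem 3.2

Assume that the minimizer is $0$ and $f_*=0$. Let $M=\eta/\alpha$ and $z_t=x_t-\beta Mm_{t-1}$, so that $z_{t+1}=z_t-\eta g_t$. For $\Psi_t=\|z_t\|^2-M^2\|m_{t-1}\|^2$, expanding the squares gives

$$\Psi_{t+1}-\Psi_t=-2\eta\langle g_t,x_t\rangle+(1+\beta)\eta M\|m_{t-1}\|^2+\eta^2\|g_t^\perp\|^2 .$$

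Let $\lambda=24M/\theta=12(1+2Q)/L$ and

$$V_t=\Psi_t+\lambda\Phi_t=\|z_t\|^2+\lambda f(y_t)+11M^2\|m_{t-1}\|^2 .$$

Since $\beta\ge1/2$, we have $\lambda\eta D_t/4\ge\eta^2\|\nabla_t^\perp\|^2+3\eta M\|m_{t-1}\|^2$. Put $S=\sigma^2+Q\sigma_\perp^2$. Lemma A.1, strong convexity and $(1+2Q)\nu\le5/3$ give, conditionally on the past,

$$\mathbb E_tV_{t+1}\le V_t-\eta\big(2f(x_t)+\mu\|x_t\|^2+M\|m_{t-1}\|^2\big)+30\eta^2S .$$

Smoothness gives $f(y_t)\le2f(x_t)+Ls^2\|m_{t-1}\|^2$, and $\lambda Ls^2\le12M^2$. Hence

$$V_t\le2\|x_t\|^2+2\lambda f(x_t)+25M^2\|m_{t-1}\|^2 .$$

Our choice of $\tau$ satisfies $2\tau\le\eta\mu$, $2\lambda\tau\le\eta$ and $25M\tau\le\eta$. Therefore

$$\mathbb E_tV_{t+1}\le(1-\tau)V_t-\eta f(x_t)+30\eta^2S .\tag{3}$$

Since $V_1\le(2/\mu+\lambda)\Delta\le2\eta\Delta/\tau$, iterating (3) gives

$$\mathbb EV_{T+1}\le\frac\eta\tau\big(2\Delta e^{-\tau T}+30\eta S\big).$$

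Summing (3) over $T<t\le2T$ gives $\mathcal R_T\le\mathbb EV_{T+1}/(\eta T)+30\eta S$. Now use $\tau T\ge1$. ∎

## B Proof of the Lower Bound

### B.1 Setup

**The instance.** Let $e(u)=(\cos u,\sin u)$, $a=(-1,2)$ and $A=\operatorname{diag}(1,2)$. Fix a smooth, compactly supported $\chi:\mathbb R^2\to\mathbb R$ that equals one on the unit disc. For $(u,v,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, set

$$G(u,v,w)=\tfrac12\big(u^2+\|v\|^2+w^\top Aw\big)+\gamma\psi(u,v,w),\qquad\psi=\chi(v)\,\langle v,e(u)\rangle\,\sin\langle a,w\rangle .$$

The Hessian of $\psi$ is bounded, and $\psi$ and $\nabla\psi$ vanish at the origin. We choose absolute constants in the following order.

1. Let $\varsigma^2=1/500$ and $c_0=\varsigma^4$.
2. Choose $\gamma>0$ with $\gamma\sup\|\nabla^2\psi\|\le1/2$ and $20\gamma^2\le c_0$.
3. Choose $\eta_0\in(0,1/2]$ such that, on $[0,\eta_0]$,
$$\Upsilon(\eta):=\sum_{i,l\in\{1,2\}}\frac{a_ia_l\,(1-i\eta)}{(i+l-il\eta)(1+i-i\eta)^2}\le-\frac1{250}.$$
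This is possible because $\Upsilon(0)=-\frac1{24}+\frac1{27}=-\frac1{216}$.
4. Choose $K\ge1$ with $\Lambda:=K^2\gamma^2\ge48/c_0$ and $2/(3K^2)\le\eta_0$.

Let $F(x)=G(Kx^{(1)},x^{(2)},\dots,x^{(5)})$, and let $U$ be the first coordinate axis. Then $\frac12I\preceq\nabla^2F\preceq L_0I$ with $L_0=3K^2$. The minimum is $F(0)=0$, and $F\ge u^2/4$. Set $\kappa_0=6K^2$.

We run SM on $F$ with step size $\eta=h/L_0\le\eta_0$ and noise

$$\xi_t=-\varsigma\,\eta^{-1/2}\zeta_t\,(0,0,0,1,1),\qquad\zeta_t\sim N(0,1)\ \text{i.i.d.}$$

Since $\mathbb Ee^{\zeta_t^2/4}=\sqrt2$, the noise assumption holds with $\sigma_U=0$ and $\eta\sigma_\perp^2=8\varsigma^2$. We start from $u_1=\sqrt{2\Delta}$ and $v_1=w_1=0$. From now on, subscripts on $u,v,w$ denote time.

**Reduction to this instance.** Replace $F$ by $(L/L_0)\ell^2F(\cdot/\ell)$. Multiply the noise by $\ell L/L_0$, the step size by $L_0/L$, and the starting point by $\ell$. This multiplies all iterates by $\ell$ and preserves $h$, $Q$ and $f(x_t)/(\eta\sigma_\perp^2)$. Choosing $\ell$ and $u_1$ gives any prescribed $\sigma_\perp$ and $\Delta$. Extra coordinates of $U$ and $U^\perp$ receive the objective $\frac L2\|\cdot\|^2$ and stay at zero. It therefore suffices to analyze $F$.

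**Notations.** Put $r=1-\eta$ and $\omega^2=\alpha K^2/\eta=3K^4/Q$. Note that $\alpha\le\eta\omega^2$. We choose $Q_0$ last, so $\omega$ is smaller than any absolute constant we need. Let $p_t=\sin\langle a,w_t\rangle$, and let $q_t=(u_t-u_{t-1})/\eta$ with $u_0=u_1$.

**Basic facts.** While $v_t$ is inside the unit disc, $v_{t+1}=rv_t-\eta\gamma p_te(u_t)$. By induction, $\|v_t\|\le\gamma<1$ at all times, and

$$v_t=-\eta\gamma\sum_{j=1}^{t-1}r^{j-1}p_{t-j}\,e(u_{t-j}).$$

The momentum recursion reads $q_{t+1}=\beta q_t-\alpha K^2\partial_uG$. Since $\langle e(u'),e'(u)\rangle=\sin(u'-u)$, it becomes

$$q_{t+1}-q_t=-\eta\omega^2u_t+\alpha(N_t-q_t),\qquad N_t=-\Lambda\eta\sum_{j=1}^{t-1}r^{j-1}p_tp_{t-j}\sin(u_t-u_{t-j}).\tag{4}$$

Define the energy

$$E_t=q_t^2+\omega^2u_tu_{t-1}=q_t^2+\omega^2u_t^2-\eta\omega^2u_tq_t .$$

Then $E_t=(1+O(\omega))(q_t^2+\omega^2u_t^2)$, and in particular $q_t^2+\omega^2u_t^2\le2E_t$. Equation (4) gives the exact identity

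$$E_{t+1}-E_t=\alpha\,(q_{t+1}+q_t)(N_t-q_t).\tag{5}$$

Finally, let $\pi_j=\eta^2jr^{j-1}$, so that $\sum_{j\ge1}\pi_j=1$, and put

$$\Gamma_t=-\sum_{j=1}^{t-1}\pi_j\,p_tp_{t-j}.$$

We will show that $N_t$ is close to $\Lambda\Gamma_tq_t$ at low energy, and that $\Gamma_t$ is positive on average. By (5), low energy then cannot persist.

### B.2 Pathwise estimates

**Lemma B.1.** *For every noise realization and every $t$, we have $E_t>0$ and*

$$|N_t|\le C\sqrt{E_t},\qquad|q_{t+1}-q_t|\le C\eta\omega\sqrt{E_t},\qquad|E_{t+1}-E_t|\le C\alpha E_t,\tag{6}$$

$$|N_t-\Lambda\Gamma_tq_t|\le C(\omega+E_t)\sqrt{E_t}.\tag{7}$$

*Proof.* We show by induction that

$$0<\sqrt{E_{t-j}}\le(1+\eta/2)^j\sqrt{E_t}\qquad(0\le j<t).$$

This holds at $t=1$. If it holds at $t$, then

$$|u_t-u_{t-j}|\le\eta\sum_{i=0}^{j-1}|q_{t-i}|\le j\eta\,(1+\eta/2)^{j-1}\sqrt{2E_t}.$$

Since $r(1+\eta/2)\le1-\eta/2$, we obtain $|N_t|\le4\Lambda\sqrt{2E_t}$. Equations (4) and (5) give the other two bounds in (6), with constants independent of $t$. For small $\omega$ we have $C\alpha\le\eta/2$. Hence $E_{t+1}\ge(1-\eta/2)E_t\ge(1+\eta/2)^{-2}E_t$, which completes the induction.

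For (7), the induction bound and (6) give

$$|u_t-u_{t-j}-j\eta q_t|\le\eta\sum_{i=0}^{j-1}|q_{t-i}-q_t|\le C\omega\,(j\eta)^2(1+\eta/2)^{j-1}\sqrt{E_t}.$$

Also $|\sin(j\eta q_t)-j\eta q_t|\le(j\eta)^3E_t^{3/2}$. Insert both estimates into (4), and use $\eta\sum_j(1-\eta/2)^{j-1}(j\eta)^l\le C$ for $l=2,3$. ∎

Let $y_t=q_t^2/E_t\in[0,2]$. By (6), there is an absolute constant $C_1$ with

$$|y_{t+1}-y_t|\le C_1\eta\omega .\tag{8}$$

The next lemma shows that position and velocity each carry a constant share of the energy.

**Lemma B.2.** *For every noise realization and $T\ge1/\alpha$,*

$$E_{T+1}\le C\alpha\sum_{t=1}^TE_t,\qquad\omega^2\sum_{t=1}^Tu_t^2\ge\frac13\sum_{t=1}^TE_t,\qquad\sum_{t=1}^Ty_t\ge\frac T3 .$$

*Proof.* By (6), $E_{T+1}\le CE_t$ for the last $\lceil1/\alpha\rceil$ indices $t\le T$. This gives the first claim.

Let $J_t=u_tq_t$, so that $J_1=0$ and $|J_t|\le E_t/\omega$. By (4) and (6),

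$$J_{t+1}-J_t=\eta q_{t+1}^2-\eta\omega^2u_t^2+\alpha u_t(N_t-q_t)=\eta\big(q_t^2-\omega^2u_t^2+O(\omega)E_t\big).$$

Summing and using the first claim,

$$\sum_{t=1}^T(E_t-2\omega^2u_t^2)\le\frac{E_{T+1}}{\eta\omega}+C\omega\sum_{t=1}^TE_t\le C\omega\sum_{t=1}^TE_t .$$

This proves the second claim.

Next, $|J_{t+1}|\,|E_{t+1}^{-1}-E_t^{-1}|\le C\alpha/\omega\le C\eta\omega$. Therefore

$$\frac{J_{t+1}}{E_{t+1}}-\frac{J_t}{E_t}=\eta\big(2y_t-1+O(\omega)\big).$$

Summing gives $|\sum_t(2y_t-1)|\le1/(\eta\omega)+C\omega T\le C\omega T$, which proves the third claim. ∎

### B.3 The noise produces negative friction

We use two standard facts (Boucheron et al., 2013, Theorems 3.20 and 5.6). If $Z$ is a $B$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Z\le B^2$ and $\Pr[Z\ge\mathbb EZ+x]\le\exp(-x^2/(2B^2))$ for $x>0$.

**Lemma B.3.** *For $T\ge1/\alpha$, with probability at least $1-e^{-c\eta T}$,*

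$$\sum_{t=1}^T\Gamma_ty_t\ge\frac{c_0T}{12}.$$

*Proof.* **Removing the feedback.** The update of $w$ is

$$w_{t+1}=(I-\eta A)w_t+\varsigma\sqrt\eta\,\zeta_t(1,1)-\eta\gamma\,\langle v_t,e(u_t)\rangle\cos\langle a,w_t\rangle\;a .$$

Without the last term, $\langle a,w_t\rangle$ would equal

$$W_t=\varsigma\sqrt\eta\sum_{l=0}^{t-2}\phi_l\,\zeta_{t-1-l},\qquad\phi_l=2(1-2\eta)^l-r^l .$$

Note that $|\phi_l|\le r^l$, and set $W_t=0$ for $t\le1$. The omitted term has norm at most $\sqrt5\,\eta\gamma^2$, and $\|I-\eta A\|=r$. Hence $|\langle a,w_t\rangle-W_t|\le5\gamma^2$. With

$$\Gamma_t^0=-\sum_{j\ge1}\pi_j\sin W_t\sin W_{t-j},$$

we obtain

$$|\Gamma_t-\Gamma_t^0|\le10\gamma^2\le c_0/2 .\tag{9}$$

**The mean.** Let $S_j=\varsigma^2\eta\sum_{l\ge0}\phi_l\phi_{l+j}$. Summing geometric series gives

$$S_j=\varsigma^2\sum_{i,l\in\{1,2\}}\frac{a_ia_l(1-i\eta)^j}{i+l-il\eta},\qquad\sum_{j\ge1}\pi_jS_j=\varsigma^2\Upsilon(\eta).$$

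From $|\phi_l|\le r^l$ we get $\mathbb EW_t^2\le\varsigma^2$ and $|\mathbb EW_tW_{t-j}-S_j|\le\varsigma^2r^{t-1}$ for all $t,j\ge1$. For centered Gaussians $X,Y$ of variance at most $\varsigma^2$,

$$|\mathbb E\sin X\sin Y-\mathbb EXY|\le\tfrac16\mathbb E\big(|X|^3|Y|+|X||Y|^3\big)\le\varsigma^4 .$$

Consequently,

$$\mathbb E\Gamma_t^0\ge\frac{\varsigma^2}{250}-\varsigma^4-r^{t-1}=c_0-r^{t-1}.\tag{10}$$

**The fluctuations.** The weights $y_t$ depend on the noise, so we control all slowly varying weights at once. Let

$$Z=\sup_y\Big|\sum_{t=1}^T(\Gamma_t^0-\mathbb E\Gamma_t^0)\,y_t\Big|,$$

where the supremum is over all $y\in[0,2]^T$ satisfying (8).

We have $|\partial W_t/\partial\zeta_i|\le\varsigma\sqrt\eta\,r^{t-1-i}$ for $i<t$, and the derivative vanishes otherwise. All absolute row and column sums of the Jacobian of $\zeta\mapsto(\Gamma_t^0)_{t\le T}$ are therefore at most $2\varsigma/\sqrt\eta\le\eta^{-1/2}$. So this map is $\eta^{-1/2}$-Lipschitz. It follows that a sum of $n$ distinct terms $\Gamma^0_t$ has variance at most $n/\eta$, and that $Z$ is $2\sqrt{T/\eta}$-Lipschitz.

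Let $n=\lceil\omega^{-2/3}/\eta\rceil\le T$. Split $\{1,\dots,T\}$ into at most $2T/n$ intervals of length at most $n$. On each interval, replace $y_t$ by its first value. Using (8) and $|\Gamma_t^0|\le1$,

$$\mathbb EZ\le\frac{2T}n\cdot2\sqrt{\frac n\eta}+2T\cdot nC_1\eta\omega\le C\omega^{1/3}T\le\frac{c_0T}{48}.$$

Thus $Z\le c_0T/24$ with probability at least $1-e^{-c\eta T}$. On this event, (9), (10) and Lemma B.2 give

$$\sum_{t=1}^T\Gamma_ty_t\ge\frac{c_0}2\cdot\frac T3-\frac2\eta-\frac{c_0T}{24}\ge\frac{c_0T}{12},$$

where the last step uses $1/\eta\le\omega^2T$. ∎

### B.4 Proof of Theorem 4.1

Combine (5), Lemma B.1 and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives

$$\frac1\alpha\log\frac{E_{t+1}}{E_t}\ge2(\Lambda\Gamma_t-1)y_t-C\omega-CE_t .$$

On the event of Lemma B.3, we have $\Lambda\sum_t\Gamma_ty_t\ge4T$, while $\sum_ty_t\le2T$. For small $\omega$, summing yields

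$$\frac1\alpha\log\frac{E_{T+1}}{E_1}\ge3T-C\sum_{t=1}^TE_t .\tag{11}$$

The initial energy $E_1=2\omega^2\Delta$ is a constant multiple of $\Delta/(Q\eta\sigma_\perp^2)$. The assumption on $T$ therefore gives $\alpha T\ge C'\log(2+1/E_1)$, with $C'$ as large as we wish.

Suppose that $\sum_tE_t\le T$. Then $E_{T+1}\le C\alpha T$ by Lemma B.2, so the left side of (11) is at most $T$. It follows that $\sum_tE_t\ge cT$. The same conclusion is immediate if $\sum_tE_t>T$. By Lemma B.2 again,

$$\frac1T\sum_{t=1}^TF(x_t)\ge\frac1{4T}\sum_{t=1}^Tu_t^2\ge\frac c{\omega^2}\ge c\,Q\eta\sigma_\perp^2 .$$

The gradient bound follows from $\|\nabla f\|^2\ge(2L/\kappa_0)(f-f_*)$. Finally, $\eta=h/L_0$ gives the stated probability. ∎

## C Tightness and Tuned Complexity

### C.1 Elementary instances

**Lemma C.1.** *Let $0<h<2$, $1\le\dim U\le d-1$ and $f(x)=\frac L2\|x\|^2$.*

*(a) There is admissible i.i.d. Gaussian noise with $\lim_t\mathbb Ef(x_t)\ge\eta\sigma^2/16$.*

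*(b) Suppose gradients are exact, $x_1\in U$, $f(x_1)=\Delta$, $\beta\ge1/2$ and $Q\ge2$. With $n=\lceil4/\alpha\rceil$, for every $T\ge0$,*

$$\sum_{t=T+1}^{T+n}f(x_t)\ge c\,\beta^T\Delta/\alpha .$$

*Proof.* A coordinate in $U$ follows the stable recursion

$$u_{t+1}=(1+\beta-\alpha h)u_t-\beta u_{t-1}-\eta\alpha\xi_t .$$

For noise variance $s^2$, its stationary variance is

$$\frac{(1+\beta)\eta s^2}{L(2+2\beta-\alpha h)}\ge\frac{\eta s^2}{2L}.$$

A coordinate in $U^\perp$ is the case $\beta=0$. For (a), use standard deviation $\sigma_U/2$ in one direction of $U$ and $\sigma_\perp/2$ in one direction of $U^\perp$.

For (b), we have $u_t=B\beta^{t/2}\cos(t\varphi+\varphi_0)$ with $|B|\ge|u_0|=|u_1|$. Here $2\sqrt\beta\cos\varphi=1+\beta-\alpha h\ge0$ and

$$2\sqrt\beta\,(1-\cos\varphi)=\alpha h-(1-\sqrt\beta)^2\ge\alpha^2 .$$

Hence $\alpha\le\varphi\le\pi/2$. Over any $n$ consecutive times, the squared cosines sum to at least $n/2-1/(2\sin\varphi)\ge1/\alpha$. Finally, $\beta^n\ge e^{-10}$. ∎

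### C.2 Proof of Corollary 4.2

The upper bounds follow from Theorem 3.1. Lemma C.1(a) gives $\mathcal N\ge h\sigma^2/8$, which suffices for $Q<Q_0$. For $Q\ge Q_0$, Theorem 4.1 supplies the other term.

With exact gradients, take $f=\frac L2\|x\|^2$ and $f(x_1)=\Delta$. Starting in $U^\perp$ gives $\sum_t\|\nabla_t\|^2\ge\Delta/\eta$. If $Q\ge2$, then $\beta\ge5/6$, and Lemma C.1(b) gives $\sum_t\|\nabla_t\|^2\ge cL\Delta/\alpha=cQ\Delta/\eta$. ∎

### C.3 Proof of Theorem 4.3

For the upper bound, apply Theorem 3.2 with

$$\eta=\min\Big\{\frac1{3L},\ \frac{\varepsilon}{240\sigma^2},\ \sqrt{\frac{\alpha\varepsilon}{240L\sigma_\perp^2}}\Big\},\qquad T\ge\frac1\tau\log\frac{4\Delta}\varepsilon .$$

For SGDM the third constraint is absent. For SGD the value of $\beta$ is irrelevant, so take $\beta=1/2$. The fourth term is then $O(\kappa+\sigma^2/(\mu\varepsilon))$ by the AM–GM inequality.

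For the lower bound, suppose $(\eta,T_0)$ works for the whole class. The noiseless problem $\frac L2\|x\|^2$, started in $U^\perp$, forces $h<2$. Splitting time into dyadic intervals shows that every problem in the class satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[f(x_t)-f_*]\le\varepsilon .$$

Lemma C.1(a) therefore gives $\eta\sigma^2\le C\varepsilon$. We also have $Q\eta\sigma_\perp^2\le C\varepsilon$, by Theorem 4.1 if $Q\ge Q_0$ and by the previous bound otherwise. Together,

$$\frac1{\eta\mu}\ge c\Big(\kappa+\frac{\sigma^2}{\mu\varepsilon}+\frac{\sigma_\perp}\mu\sqrt{\frac L{\alpha\varepsilon}}\Big).$$

The noiseless problem $\frac\mu2\|x\|^2$, started in $U^\perp$, has $\mathcal R_{T_0}\ge\Delta(1-\eta\mu)^{4T_0}$. Since $\eta\mu\le2/\kappa_0\le1/2$, we get $T_0\ge\log(\Delta/\varepsilon)/(8\eta\mu)$.

It remains to obtain the term $1/\alpha$. If $Q<2$, then $1/\alpha\le2/(\eta\mu)$ and we are done. Otherwise, apply Lemma C.1(b) with $T=\max\{T_0,n\}$:

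$$\varepsilon\ge\mathcal R_T\ge\frac{c\beta^T\Delta}{\alpha T}\ge c\Delta e^{-3\alpha T}.$$

For large $\Delta/\varepsilon$, this gives $\alpha T\ge\frac16\log(\Delta/\varepsilon)>5\ge\alpha n$. Hence $T=T_0$, and the claim follows. ∎

## D Proof for Quadratic Objectives

### D.1 Setup

For $Q<1$, Theorem 4.4 follows from Theorem 3.1 and Lemma C.1(a). Assume $Q\ge1$, so that $\beta\ge2/3$. Let $f(x)=\frac12x^\top Hx$ with $0\prec H\preceq LI$. Inequality (3) holds from any state, so the noiseless recursion is exponentially stable.

By (1), the transfer function from the noise to the iterate is $-R(z)$, where

$$R(z)=(H+D(z))^{-1},\qquad D(z)=\frac{z-1}\eta\Big(I-\Pi+\frac{1-\beta/z}{\alpha}\Pi\Big).$$

On the unit circle,

$$D(e^{i\varphi})=\frac{i\sin\varphi}\eta I-\frac{1-\cos\varphi}\eta N,\qquad N=I-\Pi+\frac{1+\beta}\alpha\Pi .\tag{12}$$

By Parseval's identity, unit-variance noise along a unit vector $e$ gives the noise floor

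$$\mathcal I(e)=\frac1{2\pi}\int_{-\pi}^{\pi}\|HR(e^{i\varphi})e\|^2\,d\varphi .$$

### D.2 Upper bound

The stationary iterate is the sum of the responses to $\xi^U$ and $\xi^\perp$. By Theorem 3.1, the first has noise floor at most $6h\sigma_U^2$. After diagonalizing the covariance of $\xi^\perp$, it suffices to prove $\mathcal I(e)\le Ch\min\{k,\sqrt Q\}$ for unit $e\in U^\perp$.

**The bound $\sqrt Q$.** The imaginary part of (12) gives $\|R\|\le\eta/|\sin\varphi|$. For $|\varphi|\ge\pi/2$, the real part gives $\|R\|\le3\eta/2$. Thus $\|HR\|\le Ch/|\varphi|$ throughout. For $|\varphi|\le\pi/2$, the identity $HR=I-DR$ also gives $\|HR\|\le2+2|\varphi|/\alpha$. Use the latter bound for $|\varphi|\le\sqrt{h\alpha}$ and the former elsewhere. This yields

$$\mathcal I(e)\le C\big(\sqrt{h\alpha}+h^{3/2}\alpha^{-1/2}\big)\le Ch\sqrt Q .$$

**The bound $k$.** By stability, $R(z)=\sum_{j\ge1}R_jz^{-j}$ with real symmetric, exponentially decaying coefficients. From (12), $R^*-R=(2i\sin\varphi/\eta)RR^*$. Hence

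$$RR^*=\eta\sum_{j\ge1}R_j\frac{\sin j\varphi}{\sin\varphi}.$$

The mean of $\sin j\varphi/\sin\varphi$ is one for odd $j$ and zero for even $j$. Therefore

$$X:=\frac1{2\pi}\int_{-\pi}^\pi RR^*d\varphi=\frac\eta2\big(R(1)-R(-1)\big)=\frac\eta2\Big(H^{-1}+\big(\tfrac2\eta N-H\big)^{-1}\Big).\tag{13}$$

It follows that $HXH\preceq hI$. The component of the gradient in $U$ thus contributes at most $\operatorname{tr}(\Pi HXH\Pi)\le kh$ to $\mathcal I(e)$. By (2), the component in $U^\perp$ contributes at most $2h$. So $\mathcal I(e)\le(k+2)h$.

### D.3 Lower bound

Rescale so that $L=1$, and let $n=\min\{k,\lfloor\sqrt Q\rfloor\}$. Lemma C.1(a) gives the term $h\sigma^2$, so we may assume that $n$ exceeds a large constant. Choose orthonormal coordinates $u_1,\dots,u_n$ in $U$ and $v$ in $U^\perp$. Set

$$f=\frac12\sum_{j=1}^n\lambda_ju_j^2+bv\sum_{j=1}^nu_j+\frac5{2\sqrt Q}v^2,\qquad\lambda_j=\frac14\Big(1+\frac jn\Big),\qquad b^2=\frac1{n\sqrt Q}.$$

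All other coordinates get curvature one. The Hessian is positive definite because $\sum_jb^2/\lambda_j<4/\sqrt Q$. Its norm is at most $1/2+Q^{-1/4}\le1$. Use Gaussian noise of standard deviation $\sigma_\perp/2$ along the direction $e$ of $v$.

For $\varphi\in(0,\pi)$, put

$$\vartheta=\frac{(1+\beta)(1-\cos\varphi)}{h\alpha},\qquad\omega=\frac{\sin\varphi}h .$$

The vector $(\hat u,\hat v)=R(e^{i\varphi})e$ satisfies

$$\hat u_j=\frac{-b\hat v}{\lambda_j-\vartheta+i\omega},\qquad\frac1{\hat v}=\frac5{\sqrt Q}+\frac{e^{i\varphi}-1}h-b^2\sum_{j=1}^n\frac1{\lambda_j-\vartheta+i\omega}.$$

Consider the frequencies for which $\vartheta$ lies in the middle third of a gap $(\lambda_l,\lambda_{l+1})$ with $n/3\le l\le2n/3$. At these frequencies,

$$\varphi=\Theta(h/\sqrt Q),\qquad\omega\le C/n,\qquad d\vartheta/d\varphi\le C\sqrt Q/h .$$

The admissible values of $\vartheta$ have measure at least $c$, so these frequencies have measure at least $ch/\sqrt Q$.

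At each of them, comparison with harmonic sums gives

$$\sum_j\frac1{\lambda_j-\vartheta}=4n\Big(\log\frac{n-l}l+O(1)\Big)=O(n).$$

Adding $i\omega$ to the denominators changes this sum by at most $\omega\sum_j(\lambda_j-\vartheta)^{-2}\le C\omega n^2\le Cn$. Hence $|\hat v|\ge c\sqrt Q$. Since $|\lambda_l-\vartheta+i\omega|\le C/n$, we obtain

$$|\hat u_l|^2\ge c\,b^2Qn^2=c\,n\sqrt Q .$$

Finally, $\Pi HRe=-\Pi DRe=(\vartheta-i\omega)\hat u$ and $\vartheta\ge1/4$. Integrating over these frequencies gives $\mathcal I(e)\ge cnh$. Thus $\mathcal N\ge cnh\sigma_\perp^2$, which proves Theorem 4.4. ∎
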